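# A CURVATURE OBSTRUCTION TO NONLINEAR CONVEX RELAXATIONS OF SECOND-ORDER CONDITIONS FOR THREE OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

For three objectives, the second-order test for strict minimality contains the problem of minimizing a quadratic function over two ellipsoids. Suppose that their boundaries cross transversally somewhere and that every nontrivial linear combination of their Hessians has rank at least $\varrho\ge 13000$. We prove that no regular convex relaxation, chosen independently of the objective, is exact for all objectives. Here "regular" means definable in an o-minimal structure and built from affine equations, a $C^2$-cone reducible convex set of any dimension satisfying Slater's condition, and finitely many further convex sets of dimension at most $\varrho/13$. In particular, no combination of semidefinite constraints, convex polynomial matrix inequalities, exponential and power cones, and integer variables is exact. The obstruction comes from the curvature term of second-order optimality conditions.

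*Key words:* strict local minimum, second-order conditions, cone reducibility, hidden convexity, two-trust-region problem.

*Mathematics Subject Classification:* 90C29, 90C46, 90C20, 90C25.

## 1. Introduction

Second-order sufficient conditions become much sharper when the multiplier may depend on the direction; see Ben-Tal and Zowe [3]. Chuong [10] proved such conditions for nonsmooth multiobjective problems by means of support functions and second-order approximations. His Corollary 4.5 allows one multiplier for each direction, and for a map of quadratic forms it characterizes strict minimality of order 2. His Proposition 4.6 uses a fixed multiplier, which in this case can be sought by convex programming. The two conditions agree for two forms by Yuan's lemma [21], but not for three. It is natural to ask whether a richer convex program can replace the search over directions.

When two of the three forms are homogenized equations of ellipsoids, the test amounts to the two-trust-region, or Celis–Dennis–Tapia, problem. This problem is solvable to any prescribed accuracy in polynomial time by Bienstock [4], who builds on Barvinok [2]. Xia [19] conjectured that every polynomially solvable problem has a hidden convex reformulation, and put this one first on his list of open cases. Increasingly strong semidefinite relaxations are developed in [7, 8, 9, 20], and exact ones exist for two balls; see [7].

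In the negative direction, Scheiderer [18] and Bodirsky, Kummer and Thom [5] found convex semialgebraic sets with no semidefinite representation. Their criteria rest on sums of squares and concern linear matrix inequalities. The criteria of Averkov [1] and Saunderson [17] restrict the size of the blocks or the length of their chains of faces.

Our purpose is to give an obstruction to *nonlinear* convex relaxations, with no limit on the number of variables or on the size of matrix inequalities. We assume that the ellipsoids cross transversally and that their pencil of Hessians has minimal rank $\varrho\ge13000$. We allow one constraint set that is $C^2$-cone reducible in the sense of Bonnans and Shapiro [6] and satisfies Slater's condition. We also allow any finite number of convex constraints, however nonsmooth, each involving at most $\varrho/13$ affine functions of the variables. All data must be definable in an o-minimal structure, and the feasible set must not depend on the objective. We prove that no such relaxation is exact for all objectives. This does not follow from the absence of a semidefinite representation, since the counterexamples of [5, 18] in low dimension are themselves admissible constraints here.

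Several ingredients are borrowed. The splitting of an objective by duality follows Gouveia, Parrilo and Thomas [13]. Magnifying near a generic point is Scheiderer's idea [18]. The curvature term is the one that occurs in second-order necessary conditions [6, 11]. Our test objectives are related to the inequalities of Yang and Burer [20], and we use the classical fact that a plane curve can have many definite determinantal representations [14].

Section 2 defines the class of relaxations. Section 3 shows that an exact relaxation would produce a certain quadratic curvature form. Section 4 constructs data for which this form cannot exist. Section 5 treats two quadratic constraints, and Section 6 returns to three objectives.

## 2. Preliminaries

For a vector $u$ we write $u^2=uu^T$. For a subspace $V$, the span of $\{u^2:u\in V\}$ is denoted by $\mathbb S(V)$. The positive polar of a cone $C$ is $C^+$, and $T(K,y)$ is the contingent cone. A *quadratic function* is a polynomial of degree at most two.

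Let $g_1,g_2$ be quadratic functions on $\mathbb R^n$ whose quadratic parts $A,B$ are positive definite. Put
$$\Omega=\{x: g_1(x)\le0,\ g_2(x)\le0\},\qquad \mathcal K=\operatorname{conv}\{(x,x^2):x\in\Omega\},$$
$$\Sigma=\{x:g_1(x)=g_2(x)=0,\ \nabla g_1(x),\nabla g_2(x)\text{ linearly independent}\},$$
$$\varrho=\min_{t\in\mathbb R}\operatorname{rank}(B-tA).$$
The set $\mathcal K$ is compact, and $\Sigma$ is empty or a manifold of dimension $n-2$. Every quadratic function can be written as $q(x)=\tilde q(x,x^2)$ with a unique affine function $\tilde q$.

**Definition 2.1.** *A relaxation of $\Omega$ is a set $\mathcal Z$ in a finite-dimensional space, together with an affine map $\pi$ such that $(x,x^2)\in\pi(\mathcal Z)$ for all $x\in\Omega$. Its value at $q$ is*
$$\operatorname{val}(q)=\inf\{\tilde q(\pi y):y\in\mathcal Z\}.$$
*It is exact if $\operatorname{val}(q)=\min_\Omega q$ for every quadratic function $q$.*

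By separation, exactness is equivalent to $\pi(\mathcal Z)\subset\mathcal K$.

**Definition 2.2** (cf. [6, Section 3.4.4]). *A convex set $K$ is $C^2$-cone reducible if for each $\bar y\in K$ there are a neighborhood $\mathcal N$ of $\bar y$, a closed convex pointed cone $C\subset\mathbb R^l$ with $l\ge0$, and a $C^2$ map $\Xi:\mathcal N\to\mathbb R^l$ such that*
$$\Xi(\bar y)=0,\qquad \Xi'(\bar y)\text{ is onto},\qquad K\cap\mathcal N=\Xi^{-1}(C).$$

Examples are polyhedra, second-order cones, positive semidefinite cones and convex bodies with $C^2$ boundary. The property passes to finite products and to convex preimages under $C^2$ submersions.

**Definition 2.3.** *A convex set is $k$-regular if it has the form*
$$\mathcal Z=L\cap(K_0\times K_1\times\dots\times K_J),$$
*where $L$ is an affine subspace, the sets $K_j$ are convex, and*

*(i) all $K_j$ are definable in one o-minimal expansion of the real field;*

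*(ii) $K_0$ is $C^2$-cone reducible, and $y_0\in\operatorname{int}K_0$ for some $y=(y_0,\dots,y_J)\in\mathcal Z$;*

*(iii) each of $K_1,\dots,K_J$ lies in a space of dimension at most $k$.*

**Remark 2.4.** Neither $J$ nor the dimension of $K_0$ is bounded. Condition (i) holds for sets described by polynomials, exponentials, logarithms and real powers. We use only three consequences of it [12]: a definable set that is somewhere dense in $\Sigma$ has interior in $\Sigma$; definable selections exist; and definable maps on open sets are $C^2$ on a dense open subset.

**Lemma 2.5.** *Let $\mathcal Z$ be $k$-regular. If an affine function $\psi$ is nonnegative on $\mathcal Z$, there are affine functions $\xi_j$ such that*
$$\psi(y)=\sum_{j=0}^J\xi_j(y_j),\qquad \xi_j(y_j)\ge0\qquad(y\in\mathcal Z).$$
*Moreover $\xi_0\ge0$ on $K_0$ and $\|\xi_0\|\le c\|\psi\|$, with $c$ independent of $\psi$.*

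*Proof.* Fix $y^*$ in the relative interior of $\mathcal Z$. Let $F_j$ be the face of $K_j$ whose relative interior contains $y_j^*$. It contains the $j$-th projection of $\mathcal Z$ [16, Theorems 18.1, 18.2]. Hence $F_0=K_0$ by (ii), and $\mathcal Z=L\cap\prod F_j$.

The subspace $L$ meets the relative interior of $\prod F_j$. By [16, Theorem 28.2], we can add to $\psi$ an affine function vanishing on $L$ so that the sum is nonnegative on $\prod F_j$. Write this sum as $\sum\xi_j(y_j)$, distributing the constant so that $\xi_j\ge0$ on $F_j$. Since $\xi_0$ is nonnegative on a fixed ball around $y_0^*$ and $\xi_0(y_0^*)\le\psi(y^*)$, the bound follows. □

## 3. Curvature of convex relaxations

Suppose that a nonnegative objective almost vanishes on a small sphere. A regular relaxation can account for a larger value at the center only through its curvature term. The next theorem shows that one quadratic form must do this for all such spheres at once.

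**Theorem 3.1.** *Let $\mathcal Z$ be $k$-regular and let $\pi$ be affine, with $\pi(\mathcal Z)\subset\mathcal K$. Assume that $\{x\in\Sigma:(x,x^2)\in\pi(\mathcal Z)\}$ is somewhere dense in $\Sigma$. Then the tangent space $T$ of $\Sigma$ at some point $\bar x$ has the following property.*

*Let $w\in\mathbb R^n$ and let $h$ be a quadratic function such that*
$$\Psi(u):=A(u-w)B(u)-h(u)\ge0\qquad(u\in\mathbb R^n).$$
*Then there is a positive semidefinite quadratic form $\Theta$ on $\mathbb S(T)$ such that:*

*(i) $\Theta(u^2)\le A(u)B(u)$ for all $u\in T$.*

*(ii) Let $c\in T$, let $N\subset T$ be a subspace with $\dim N>k$, and let $S=\{z\in N:A(z)=a\}$ with $a>0$. Put $\delta=\max_{z\in S}\Psi(c+z)$. Then, for all $z,z'\in S$ and $t>1$,*
$$\Psi(c)\le t\,\Theta\Big(\frac{z^2+z'^2}{2}\Big)+\Big(J+\frac t{t-1}\Big)\delta. \tag{1}$$

*Proof. Step 1: the point $\bar x$.* By Remark 2.4, there is a $C^2$ map $x\mapsto y(x)\in\mathcal Z$ on a nonempty open set $U\subset\Sigma$ with $\pi y(x)=(x,x^2)$. Shrink $U$ so that $y_1(\cdot),\dots,y_J(\cdot)$ have constant rank. Choose $\bar x\in U$ that maximizes the dimension of the lineality space of $T(K_0,y_0(x))$. Let $\Xi,C$ be as in Definition 2.2 at $\bar y=y_0(\bar x)$.

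Near $\bar y$ we have $T(K_0,y)=\Xi'(y)^{-1}T(C,\Xi(y))$. The cone $C$ is pointed, whereas $T(C,\zeta)$ contains a line for $\zeta\in C\setminus\{0\}$. The choice of $\bar x$ therefore forces $\Xi(y_0(x))=0$ near $\bar x$. Parametrize $\Sigma$ locally by a smooth map $\chi(u)=\bar x+u+O(|u|^2)$, $u\in T$, and put $\phi_j=y_j\circ\chi$. Then
$$\Xi(\phi_0(u))=0\quad\text{for small }u. \tag{2}$$
By the Lyusternik–Graves theorem, for $y$ near $\bar y$ and small $\zeta\in C$ there is $y'\in K_0$ with
$$\Xi(y')=\zeta,\qquad |y'-y|=O(|\zeta-\Xi(y)|). \tag{3}$$

*Step 2: a limiting multiplier.* For $\rho>0$ put
$$q_\rho(x)=\big(A(x-\bar x-\rho w)-g_1(x)\big)\big(B(x-\bar x)-g_2(x)\big)-\rho^4h\Big(\frac{x-\bar x}\rho\Big).$$
Both factors are affine, so $q_\rho$ is a quadratic function. On $\Omega$ we have $q_\rho(x)\ge\rho^4\Psi((x-\bar x)/\rho)\ge0$, and the first inequality is an equality on $\Sigma$. Thus
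$$q_\rho(\chi(\rho u))=\rho^4\big(\Psi(u)+o(1)\big), \tag{4}$$
locally uniformly in $u\in T$. As $\rho\to0$, the functions $q_\rho$ converge to a quadratic function that equals $A(x-\bar x)B(x-\bar x)$ on $\Sigma$.

Since $\pi(\mathcal Z)\subset\mathcal K$, Lemma 2.5 applies to $\tilde q_\rho\circ\pi$. It gives
$$q_\rho(\chi(u))=\sum_{j=0}^J\xi_j^\rho(\phi_j(u)),\quad\text{with all terms nonnegative}. \tag{5}$$
The functions $\xi_0^\rho$ are bounded. From now on $\rho\to0$ along a sequence for which $\xi_0^\rho\to\xi$. Then $\xi\ge0$ on $K_0$, and
$$\xi(\phi_0(u))\le A(u)B(u)+o(|u|^4). \tag{6}$$
In particular $\xi(\bar y)=0$, so $\nabla\xi=\nu\,\Xi'(\bar y)$ for some $\nu\in C^+$. Define the curvature term $\sigma(d)=-\frac12\nu\,\Xi''(\bar y)(d,d)$. Taylor's formula gives
$$\xi(y)=\nu\,\Xi(y)+\sigma(y-\bar y)+o(|y-\bar y|^2), \tag{7}$$
where $\nu\,\Xi(y)\ge0$ if $y\in K_0$.

*Step 3: the form $\Theta$.* Let $X\mapsto d_X$ be the linear map on $\mathbb S(T)$ with $d_{u^2}=\frac12\phi_0''(0)(u,u)$. Set $\Theta(X)=\sigma(d_X)$. The point
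$$\tfrac12\big(\phi_0(tu)+\phi_0(-tu)\big)=\bar y+t^2d_{u^2}+o(t^2)$$
belongs to $K_0$. Evaluating $\xi$ there and using (6) and (7), we obtain (i). We also see that $d_{u^2}$ belongs to the convex cone
$$\mathcal D=\{d:\Xi'(\bar y)d\in C,\ \nu\,\Xi'(\bar y)d=0\}.$$

For $d\in\mathcal D$ and small $t>0$, (3) provides $y_t=\bar y+td+O(t^2)$ in $K_0$ with $\Xi(y_t)=t\,\Xi'(\bar y)d$. By (7), $\xi(y_t)=t^2\sigma(d)+o(t^2)$. Do the same for $d'\in\mathcal D$ and apply (7) to the midpoint of the two points. This gives
$$\tfrac12\big(\sigma(d)+\sigma(d')\big)\ge\sigma\big(\tfrac12(d+d')\big),$$
that is, $\sigma(d-d')\ge0$. Every $d_X$ lies in $\mathcal D-\mathcal D$, so $\Theta$ is positive semidefinite.

*Step 4: the small blocks.* Take $c,S,\delta$ as in (ii), and let $j\ge1$. Since $\dim N>k$, some $z_j\in S$ satisfies $\phi_j'(0)z_j=0$. By the constant rank theorem, there is a local diffeomorphism $\vartheta$ of $T$, with $\vartheta(0)=0$ and $\vartheta'(0)=I$, such that $\phi_j\circ\vartheta$ is constant along $\ker\phi_j'(0)$. The points
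$$u_\rho=\rho^{-1}\vartheta\big(\vartheta^{-1}(\rho c)+\rho z_j\big)$$
converge to $c+z_j$ and satisfy $\phi_j(\rho u_\rho)=\phi_j(\rho c)$. Hence (4) and (5) give
$$\xi_j^\rho(\phi_j(\rho c))\le\rho^4(\delta+o(1))\qquad(j\ge1). \tag{8}$$

*Step 5: the reducible block.* Put $X=(z^2+z'^2)/2$ and $y_c=\phi_0(\rho c)$. Let $y_c+d$ be the average of the four points $\phi_0(\rho(c\pm z))$ and $\phi_0(\rho(c\pm z'))$. Then
$$y_c+d\in K_0,\qquad d=\rho^2d_X+o(\rho^2),\qquad \xi_0^\rho(y_c+d)\le\rho^4(\delta+o(1)).$$
Fix $t>1$ and let $\zeta=t\,\Xi(y_c+d)\in C$. Since $\Xi(y_c)=0$ by (2),
$$\zeta-\Xi(y_c+td)=-\tfrac12(t^2-t)\,\Xi''(\bar y)(d,d)+o(\rho^4).$$
By (3) there is $y'=y_c+td+O(\rho^4)$ in $K_0$ with $\Xi(y')=\zeta$. Because $\nabla\xi_0^\rho\to\nu\,\Xi'(\bar y)$,
$$\xi_0^\rho(y')-\xi_0^\rho(y_c+td)=\nu\big(\zeta-\Xi(y_c+td)\big)+o(\rho^4)=(t^2-t)\rho^4\Theta(X)+o(\rho^4).$$
Consequently
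$$0\le\xi_0^\rho(y')=(1-t)\xi_0^\rho(y_c)+t\,\xi_0^\rho(y_c+d)+(t^2-t)\rho^4\Theta(X)+o(\rho^4),$$
and so
$$\xi_0^\rho(y_c)\le\rho^4\Big(t\,\Theta(X)+\frac t{t-1}\delta+o(1)\Big).$$
Add the inequalities (8), and use (4) and (5) at $\rho c$. This proves (1). □

## 4. Quadratic forms with a common determinant

Let $0<r_1<\dots<r_6$ be an arithmetic progression, and let $R=\operatorname{diag}(r_1,\dots,r_6)$. We consider symmetric pencils
$$P^s(\lambda,\mu)=\mu I+\lambda R+Y^s$$
whose determinant $\Delta(\lambda,\mu)$ does not depend on $s$. They are all positive semidefinite exactly on the epigraph of the convex function
$$\varphi(\lambda)=\max_{|z|=1}\big(-z^T(\lambda R+Y^s)z\big).$$
The slopes of $\varphi$ lie in $[-r_6,-r_1]$.

Call a point $\gamma=(\lambda,\varphi(\lambda))$ *simple* if $\partial_\mu\Delta(\gamma)\ne0$. Then $\ker P^s(\gamma)$ is spanned by a unit vector $z^s_\gamma$, and Jacobi's formula gives
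$$\operatorname{adj}P^s(\gamma)=\partial_\mu\Delta(\gamma)\,(z^s_\gamma)^2,\qquad (z^s_\gamma)^TRz^s_\gamma=\frac{\partial_\lambda\Delta(\gamma)}{\partial_\mu\Delta(\gamma)}=-\varphi'(\lambda)=:r(\gamma). \tag{9}$$

**Theorem 4.1.** *There are $1024$ such pencils $P^s$ and a set $\mathcal G$ of $66$ simple points with the following property. No linear maps $M^s$ from $\mathbb S(\mathbb R^6)$ into a common Euclidean space satisfy both*

*(a) $|M^s(z^2)|^2\le|z|^2\,z^TRz$ for all $s$ and $z$;*

*(b) for each $\gamma\in\mathcal G$, the vector $M^s((z^s_\gamma)^2)$ is independent of $s$ and has squared length $r(\gamma)$.*

*Proof. Step 1: the pencils.* Let $b$ be near $b^0=(i^3)_{i=1}^6$. Put
$$\ell_i=\mu+r_i\lambda+b_i,\qquad v_i=(1,r_i,b_i)^T,\qquad [ijk]=\det(v_i,v_j,v_k).$$
The points $(r_i,b_i)$ are in strictly convex position, so $[ijk]\ne0$ for distinct indices. At the point $\ell_i=\ell_j=0$, the function $\ell_k$ has the value
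$$\ell_k^{ij}=[ijk]/(r_j-r_i).$$
Evaluation at these $15$ points shows that the $15$ products $\prod_{k\ne i,j}\ell_k$ form a basis of the polynomials of degree at most $4$.

For a symmetric matrix $E$ with zero diagonal we can therefore write
$$\det\big(\operatorname{diag}(\ell_i)+\varepsilon E\big)=\prod_i\ell_i-\varepsilon^2\sum_{i<j}\Gamma_{ij}\prod_{k\ne i,j}\ell_k.$$
Expand the determinant in principal minors of $E$ and evaluate at $\ell_i=\ell_j=0$. This shows that $\Gamma_{ij}$ is analytic in $(\varepsilon,b,E)$, with
$$\Gamma_{ij}=E_{ij}^2-2\varepsilon\sum_k\frac{E_{ij}E_{jk}E_{ki}}{\ell_k^{ij}}-\varepsilon^2\sum_{k<l}\frac{\det E_{\{i,j,k,l\}}}{\ell_k^{ij}\ell_l^{ij}}+O(\varepsilon^3). \tag{10}$$
Here and below the indices $i,j,k,l$ are distinct.

Let $s=(s_{ij})$ range over the $2^{10}$ symmetric off-diagonal sign patterns with $s_{1j}=1$ for all $j$. Let $e=(e_{ij})$ be a symmetric off-diagonal array near the array $\mathbf 1$ of ones. By the implicit function theorem, the equations $\Gamma_{ij}=e_{ij}^2$ have an analytic solution $E^s(\varepsilon,b,e)$ with $E^s_{ij}=s_{ij}e_{ij}$ at $\varepsilon=0$. Set $Y^s=\operatorname{diag}(b)+\varepsilon E^s$. The determinant is
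$$\Delta=\prod_i\ell_i-\varepsilon^2\sum_{i<j}e_{ij}^2\prod_{k\ne i,j}\ell_k, \tag{11}$$
which is independent of $s$. We use the pencils with $(b,e)=(b^0,\mathbf 1)$ and a small $\varepsilon>0$. A dot will denote differentiation in a direction $(\dot b,\dot e)$ at this point.

For $\varepsilon=0$, the graph of $\varphi$ has six edges, one on each line $\ell_i=0$. Fix the abscissas of $11$ interior points on each edge. Let $\mathcal G$ consist of the points of the graph of $\varphi$ with these abscissas. They are simple for small $\varepsilon$. Moreover,
$$\text{every polynomial of degree}\le10\text{ that vanishes on }\mathcal G\text{ is divisible by }\Delta. \tag{12}$$
Indeed, for $\varepsilon=0$ such a polynomial vanishes on all six lines, so these polynomials form a space of dimension $15$. For small $\varepsilon$ the dimension cannot be larger, and the multiples of $\Delta$ already supply $15$ dimensions.

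*Step 2: a rigidity property.* Fix $i$. Suppose that, along a sequence $\varepsilon\to0$, there are directions $(\dot b,\dot e)$ with $\dot b$ bounded and
$$\dot E^s_{ij}=0\quad\text{for all }s\text{ and all }j\ne i. \tag{13}$$
We claim that every limit point of $\dot b$ lies in $\operatorname{span}\{\mathbf 1,r,b^0\}$, where $r=(r_1,\dots,r_6)$.

Write $\hat e_{ij}=s_{ij}e_{ij}$. For every pair of indices, (10) gives
$$E^s_{ij}=\hat e_{ij}+\varepsilon\sum_k\frac{\hat e_{ik}\hat e_{kj}}{\ell_k^{ij}}+O(\varepsilon^2).$$
Substitute this into (10) and solve for $(E^s_{ij})^2$. Its term of order $0$ is $e_{ij}^2$. Its term of order $1$ is $2\sum_k\hat e_{ij}\hat e_{jk}\hat e_{ki}/\ell_k^{ij}$. Its term of order $2$ is a combination of products of squares and of products along cycles of length four.

The monomial $\hat e_{ij}\hat e_{jk}\hat e_{kl}\hat e_{li}$ arises in three ways: from $E_{ki}$ in the triangle $ijk$, from $E_{jl}$ in the triangle $ijl$, and from the $4\times4$ minor, in which it has coefficient $-2$. Its total coefficient is
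$$\frac2{\ell_k^{ij}\ell_l^{ik}}+\frac2{\ell_l^{ij}\ell_k^{jl}}-\frac2{\ell_k^{ij}\ell_l^{ij}}=\frac{2(r_j-r_i)(r_k-r_l)}{[ikl][jkl]}.$$
This equality follows from the identities
$$(r_k-r_i)[ijl]-(r_j-r_i)[ikl]=(r_l-r_i)[ijk],$$
$$(r_l-r_i)[jkl]-(r_l-r_j)[ikl]=(r_k-r_l)[ijl],$$
both of which come from the linear relation among $v_i,v_j,v_k,v_l$.

Products of the signs along distinct cycles are distinct nontrivial characters of the group of patterns. This is because the edges at the vertex $1$ contain no cycle. Average $(E^s_{ij})^2$ over $s$ with the respective weights
$$1,\qquad \varepsilon^{-1}s_{ij}s_{jk}s_{ki},\qquad \varepsilon^{-2}s_{ij}s_{jk}s_{kl}s_{li}.$$
The three averages are analytic in $(\varepsilon,b,e)$, including at $\varepsilon=0$. There they equal, up to nonzero constant factors,
$$e_{ij}^2,\qquad \frac{e_{ij}e_{jk}e_{ki}}{[ijk]},\qquad \frac{e_{ij}e_{jk}e_{kl}e_{li}}{[ikl][jkl]}. \tag{14}$$
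A direction satisfying (13) annihilates the differentials of the averages. Hence a limit of such directions annihilates the differentials of the functions (14).

For such a limit, let $\theta_{jkl}$ be the logarithmic derivative of $[jkl]$; it is symmetric in its indices. From (14) we obtain successively
$$\dot e_{ij}=0,\qquad \dot e_{jk}=\theta_{ijk},\qquad \theta_{ijk}=\theta_{jkl}.$$
The last equations hold for all distinct $j,k,l\ne i$, so all the $\theta$'s have a common value $\theta$. All brackets formed with $\dot b-\theta b^0$ in place of $b$ then vanish. Thus $\dot b-\theta b^0\in\operatorname{span}\{\mathbf 1,r\}$.

The same equations show that $\dot b=0$ implies $\dot e=0$. Therefore $\dot e$ is bounded along the original sequence, since otherwise normalization would give a limit with $\dot b=0$ and $\dot e\ne0$. This proves the claim.

*Step 3: the contradiction.* Suppose that maps $M^s$ satisfying (a) and (b) exist along a sequence $\varepsilon\to0$. By (9) and (b), the vector polynomials $M^s(\operatorname{adj}P^s)$ agree on $\mathcal G$. They have degree at most $5$, so by (12) they are one polynomial $V(\lambda,\mu)$.

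Let $u_1,\dots,u_6$ be the standard basis. The part of $\operatorname{adj}P^s$ of degree $5$ is
$$\sum_j u_j^2\prod_{k\ne j}(\mu+r_k\lambda).$$
Hence $a_j:=M^s(u_j^2)$ is independent of $s$. By (9), (b) and (12), the polynomial $|V|^2-\partial_\lambda\Delta\,\partial_\mu\Delta$ is divisible by $\Delta$. Evaluating its part of degree $10$ at $(1,-r_i)$ gives $|a_i|^2=r_i$. Thus (a) is an equality at $z=u_i$, and differentiation there yields
$$\langle a_i,M^s(u_iu_j^T+u_ju_i^T)\rangle=0\qquad(j\ne i). \tag{15}$$

Fix $i$, and define symmetric matrices $X^s$ by $\operatorname{tr}(X^sX)=\langle a_i,M^sX\rangle$ for all symmetric $X$. The map $(b,e)\mapsto Y^s$ is a local diffeomorphism, so $X^s=\dot Y^s$ for a unique direction $(\dot b,\dot e)$. In this direction,
$$\dot\Delta=\operatorname{tr}(X^s\operatorname{adj}P^s)=\langle a_i,V\rangle.$$
By (11), the part of $\dot\Delta$ of degree $5$ determines $\dot b$, and the rest then determines $\dot e$. The direction is therefore the same for all $s$. It satisfies (13) by (15), and $\dot b_j=\langle a_i,a_j\rangle$.

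The Gram matrices $(\langle a_i,a_j\rangle)$ are bounded. Let $H$ be a limit point of them. By Step 2, every row of $H$ lies in $\operatorname{span}\{\mathbf 1,r,b^0\}$. So $H_{ij}=v_i^TQv_j$ for a symmetric $3\times3$ matrix $Q$, with $v_i^TQv_i=r_i$.

The six points $(r_i,b_i^0)$ lie on no conic. Otherwise, as $r_i$ is affine in $i$, a nonzero combination of $1,x,x^2,x^3,x^4,x^6$ would vanish at $x=1,\dots,6$. But $\prod_{i=1}^6(x-i)$ has a nonzero coefficient of $x^5$. Hence the six equations $v_i^TQv_i=r_i$ determine $Q$, and $H_{ij}=(r_i+r_j)/2$. This gives $H_{12}^2>H_{11}H_{22}$, which is impossible for a limit of Gram matrices. □

## 5. Problem with two quadratic constraints

It remains to construct one nonnegative function $\Psi$ that almost vanishes on $66$ spheres, one for each point of $\mathcal G$. The following lemma is used to link them.

**Lemma 5.1.** *Let $\alpha_i>0$ and $0<\tau_1\le\dots\le\tau_m$. For $p\in\mathbb R^m$ put*
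$$A_0(p)=\sum_i\alpha_i(1-p_i)^2,\quad B_0(p)=\sum_i\alpha_i\tau_ip_i^2,\quad h_0(p)=\sum_{i<j}\alpha_i\alpha_j\tau_i(p_i-p_j)^2.$$
*Let $\bar p=(1,\dots,1,\theta,0,\dots,0)$ with $0\le\theta\le1$, and set*
$$\lambda=\sum_i\alpha_i(1-\bar p_i),\qquad \mu=\sum_i\alpha_i\tau_i\bar p_i.$$
*Then $H_{\bar p}:=\lambda B_0+\mu A_0-h_0-\lambda\mu$ is nonnegative on $\mathbb R^m$ and vanishes at $\bar p$.*

*Proof.* Put $T_{ij}=(1-\bar p_j)p_i^2+\bar p_i(1-p_j)^2-\bar p_i(1-\bar p_j)$. Then $H_{\bar p}=\sum_{i,j}\alpha_i\alpha_j\tau_iT_{ij}-h_0$, and
$$T_{ij}+T_{ji}=(p_i-p_j)^2+2(p_i-\bar p_i)(p_j-\bar p_j).$$
Therefore
$$H_{\bar p}=\sum_{i,j}\alpha_i\alpha_j\min(\tau_i,\tau_j)(p_i-\bar p_i)(p_j-\bar p_j)+\sum_{i<j}\alpha_i\alpha_j(\tau_j-\tau_i)T_{ji}.$$
The matrix $(\min(\tau_i,\tau_j))$ is positive semidefinite. For $i<j$ we have $\bar p_j(1-\bar p_i)=0$, so $T_{ji}\ge0$, with equality at $p=\bar p$. □

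We can now prove the main result.

**Theorem 5.2.** *Assume that $\Sigma\ne\emptyset$, $\varrho\ge13000$ and $k\le\varrho/13$. If $\mathcal Z$ is $k$-regular, $\pi$ is affine and $\pi(\mathcal Z)\subset\mathcal K$, then*
$$\{x\in\Sigma:(x,x^2)\in\pi(\mathcal Z)\}$$
*is nowhere dense in $\Sigma$.*

*Proof.* Suppose not, and let $T$ be given by Theorem 3.1. Put
$$\kappa=\max(k+1,1024),\qquad m=131,\qquad d=m+6\kappa.$$
The assumptions give $2d+3\le\varrho\le n$.

*Step 1: subspaces of $T$.* Let $0<\omega_1\le\dots\le\omega_{n-2}$ be the eigenvalues of $B|_T$ relative to $A|_T$. If $\omega_d=\omega_{n-1-d}$, then $B-\omega_dA$ has rank at most $2d-2$ on $T$, and hence at most $2d+2$ on $\mathbb R^n$. This is excluded. So we may apply Theorem 4.1 with $r_1=\omega_d$ and $r_6=\omega_{n-1-d}$.

For $i\le d$, consider the plane spanned by the $i$-th and the $(n-1-i)$-th vectors of an $A$-orthonormal eigenbasis. These planes are mutually orthogonal for both forms, and on each of them $B/A$ takes every value in $[r_1,r_6]$. Thus every pair of positive definite diagonal forms in $d$ variables, with coefficient ratios in $[r_1,r_6]$, is the restriction of $(A,B)$ to a subspace of $T$.

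*Step 2: the function $\Psi$.* On $Z=(\mathbb R^6)^\kappa$, let $P(\lambda,\mu)$ be a block diagonal pencil whose blocks are pencils $P^s$, each of which occurs at least once. We write $R$ also for $\operatorname{diag}(R,\dots,R)$. For $\gamma\in\mathcal G$, the space $N_\gamma=\ker P(\gamma)$ has dimension $\kappa>k$. By (9), $z^TRz=r(\gamma)|z|^2$ on $N_\gamma$.

Let $\eta>0$ be small. Take the $66$ abscissas of $\mathcal G$ and their translates by $-\eta$, and list them as $\lambda_0>\dots>\lambda_m$. Put
$$\mu_i=\varphi(\lambda_i),\qquad \alpha_i=\lambda_{i-1}-\lambda_i,\qquad \tau_i=(\mu_i-\mu_{i-1})/\alpha_i.$$
Convexity of $\varphi$ gives $r_1\le\tau_1\le\dots\le\tau_m\le r_6$. With the notation of Lemma 5.1, define on $W=\mathbb R^m\times Z$
$$\mathcal A=A_0(p)+|z|^2,\qquad \mathcal B=B_0(p)+z^TRz,$$
$$h_\eta=h_0(p)-z^TP(\lambda_m,\mu_0)z,\qquad \Psi_\eta=\mathcal A\mathcal B-h_\eta.$$
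For all $\bar p,\lambda,\mu$ as in that lemma,
$$\Psi_\eta=(\mathcal A-\lambda)(\mathcal B-\mu)+H_{\bar p}(p)+z^TP(\lambda_m+\lambda,\mu_0+\mu)z. \tag{16}$$

As $\bar p$ varies, the point $(\lambda_m+\lambda,\mu_0+\mu)$ runs through the polygonal line with vertices $(\lambda_i,\mu_i)$. This line lies in the epigraph of $\varphi$, so the last two terms of (16) are nonnegative. Given $(p,z)$ with $\mathcal A\le\sum\alpha_i$, choose $\bar p$ so that $\lambda=\mathcal A$. If $\mathcal A>\sum\alpha_i$, choose $\bar p=0$, so that $\lambda<\mathcal A$ and $\mu=0$. In both cases the first term is nonnegative too. Hence $\Psi_\eta\ge0$ on $W$.

For $\gamma\in\mathcal G$, consider the edge of width $\eta$ that starts at $\gamma$. Its number $\tau_i$, which we denote by $\tau$, tends to $r(\gamma)$ as $\eta\to0$. Let $\bar p$ correspond to the midpoint of this edge. Then $A_0(\bar p)-\lambda=-\eta/4$ and $B_0(\bar p)-\mu=-\eta\tau/4$. For every unit vector $z\in N_\gamma$, (16) gives
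$$\Psi_\eta(\bar p,0)=\frac{\eta^2\tau}{16},\qquad \Psi_\eta\Big(\bar p,\frac{\sqrt\eta}2z\Big)=\frac{\eta^2}8\big(\tau-r(\gamma)\big)=o(\eta^2). \tag{17}$$

By Step 1, identify $W$ with a subspace of $T$ so that $\mathcal A(u)=A(u-w)$ and $\mathcal B(u)=B(u)$ on $W$, where $w=(\mathbf 1,0)$. Let $\Pi$ be the orthogonal projection onto $W$. The function
$$A(u-w)B(u)-h_\eta(\Pi u)+\eta^3$$
is coercive on $\mathbb R^n$ and positive on $W$. The set where it is nonpositive is therefore compact and disjoint from $W$. Adding a large multiple of $|u-\Pi u|^2$ gives a nonnegative function $\Psi$ of the form required in Theorem 3.1, with $\Psi=\Psi_\eta+\eta^3$ on $W$.

*Step 3: passage to the limit.* Let $\Theta_\eta$ be the form given by Theorem 3.1, restricted to $\mathbb S(Z)$. It is positive semidefinite and satisfies
$$\Theta_\eta(z^2)\le|z|^2\,z^TRz. \tag{18}$$
These forms are thus bounded. Let $\Theta$ be a limit point as $\eta\to0$, and write $\Theta(X)=|MX|^2$ with $M$ linear.

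Apply (1) to the centers and spheres in (17), and divide by $\eta^2/16$. Let $\eta\to0$ and then $t\downarrow1$. For all unit vectors $z,z'\in N_\gamma$ we obtain
$$\Big|\frac{M(z^2)+M(z'^2)}2\Big|^2\ge r(\gamma).$$
By (18), both $|M(z^2)|^2$ and $|M(z'^2)|^2$ are at most $r(\gamma)$. The parallelogram law now gives $M(z^2)=M(z'^2)$ and $|M(z^2)|^2=r(\gamma)$.

For each $s$, restrict $M$ to one block carrying $P^s$. The resulting maps satisfy (a) and (b) of Theorem 4.1, a contradiction. □

**Corollary 5.3.** *Assume that $\Sigma\ne\emptyset$, $\varrho\ge13000$ and $k\le\varrho/13$. Let $(\mathcal Z,\pi)$ be a relaxation of $\Omega$ in which $\mathcal Z$ is a finite or countable union of $k$-regular convex sets. Then there is a quadratic function $q$ with*
$$\operatorname{val}(q)<0<\min_\Omega q.$$

*Proof.* If $\pi(\mathcal Z)\subset\mathcal K$, then Theorem 5.2 covers $\Sigma$ by countably many nowhere dense sets, contrary to Baire's theorem. So some point of $\pi(\mathcal Z)$ can be strictly separated from $\mathcal K$. □

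We next express this in terms of convex programs. A symmetric matrix function $G$ is called concave if $y\mapsto v^TG(y)v$ is concave for every $v$.

**Corollary 5.4.** *Assume that $\Sigma\ne\emptyset$ and $\varrho\ge13000$. Let*
$$\mathcal Z=\{y\in\mathcal O\cap L:\ G(y)\succeq0,\ L_j(y)\in K_j\ (j=1,\dots,J)\},$$
*where $\mathcal O$ is open and convex, $L$ is an affine subspace, $G$ is concave on $\mathcal O$, the maps $L_j$ are affine, and the $K_j$ are convex sets in spaces of dimension at most $\varrho/13$. Suppose that the data are definable in one o-minimal expansion of the real field, and that either*

*(i) $G$ is of class $C^2$ and $G(y)\succ0$ for some $y\in\mathcal Z$, or*

*(ii) $G$ is real analytic.*

*If $(\mathcal Z,\pi)$ is a relaxation of $\Omega$, then the conclusion of Corollary 5.3 holds. In case (ii) this remains true when some coordinates of $y$ are required to be integers.*

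*Proof.* The set $K_0=\{(y,X):y\in\mathcal O,\ G(y)-X\succeq0\}$ is convex and is the preimage of the semidefinite cone under a $C^2$ submersion. Add the equations $X=0$ and $y_j=L_j(y)$. In case (i) this gives a $k$-regular description with $k=\lfloor\varrho/13\rfloor$.

In case (ii), restrict $y$ to the affine hull of $\mathcal Z$, and take $y^*$ in the relative interior of $\mathcal Z$. Let $v\in\ker G(y^*)$. The concave function $v^TGv$ is nonnegative on $\mathcal Z$ and vanishes at $y^*$, so it vanishes on $\mathcal Z$. Hence $Gv=0$ on $\mathcal Z$, and by analyticity on $\mathcal O\cap\operatorname{aff}\mathcal Z$. We may thus compress $G$ to the orthogonal complement of $\ker G(y^*)$, which reduces the problem to case (i). Finally, fixing the integer coordinates yields countably many sets of type (ii). □

**Remark 5.5.** Case (ii) requires no constraint qualification. With a block diagonal $G$, it covers any finite system of linear matrix inequalities, convex polynomial inequalities and concave polynomial matrix inequalities, of any sizes and degrees. Exponential cones, three-dimensional power cones and all convex semialgebraic subsets of $\mathbb R^{1000}$ may be added as the sets $K_j$.

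## 6. Problem with three objectives

For a quadratic function $q$ on $\mathbb R^n$, let $\hat q$ be the quadratic form on $\mathbb R^{n+1}$ with $\hat q(x,1)=q(x)$. Let $D=\mathbb R^3_+$, and let $f:\mathbb R^{n+1}\to\mathbb R^3$ satisfy $f(0)=0$ and
$$f(v)=\big(\hat g_1(v),\hat g_2(v),\hat q(v)\big)+o(|v|^2). \tag{19}$$
Such a map has a second-order approximation at $0$ consisting of one bilinear map, and it need not be continuous elsewhere. As in [10], $0\in\operatorname{strl}(2,f,\mathbb R^{n+1})$ means that $\operatorname{dist}(f(v),-D)\ge\alpha|v|^2$ near $0$ for some $\alpha>0$.

**Proposition 6.1.** *Let $\Omega\ne\emptyset$. The following statements are equivalent:*

*(i) $0\in\operatorname{strl}(2,f,\mathbb R^{n+1})$;*

*(ii) for each $v\ne0$ there is $\lambda\in D^+$ with $\lambda_1\hat g_1(v)+\lambda_2\hat g_2(v)+\lambda_3\hat q(v)>0$;*

*(iii) $\min_\Omega q>0$.*

*Proof.* By (19), homogeneity and compactness, both (i) and (ii) say that $\max(\hat g_1,\hat g_2,\hat q)>0$ on the unit sphere. For $v=(x,0)\ne0$ we have $\hat g_1(v)=A(x)>0$. Every other nonzero $v$ is a multiple of some $(x,1)$, and for these vectors the condition is (iii). □

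Statement (ii) is the condition of [10, Corollary 4.5]. Each relaxation of $\Omega$ provides the sufficient condition $\operatorname{val}(q)>0$ for it. None of the relaxations considered above makes this condition necessary.

**Theorem 6.2.** *Assume that $\Sigma\ne\emptyset$ and $\varrho\ge13000$. For every relaxation as in Corollary 5.3 or 5.4, there is a nonempty open set of quadratic functions $q$ such that $\operatorname{val}(q)<0$, although $0$ is a strict local minimum of order $2$ of every map (19).*

*Proof.* Take $q$ from those corollaries and $y\in\mathcal Z$ with $\tilde q(\pi y)<0$. This inequality and the inequality $\min_\Omega q>0$ persist under small changes of $q$. Now apply Proposition 6.1. □

**Example 6.3.** Let $v=(x',x'',t)$ with $x',x''\in\mathbb R^{13000}$, and let
$$f_1(v)=2|x'|^2+|x''|^2-3t^2,\qquad f_2(v)=|x'|^2+2|x''|^2-3t^2.$$
The two ellipsoids are concentric, $\Sigma=\{|x'|=|x''|=1\}$, and $\varrho=13000$. Theorem 6.2 therefore applies to the triples $(f_1,f_2,\hat q)$. If $f_2$ is removed, the S-lemma [15] shows that the standard semidefinite relaxation is exact for every $q$. So the failure begins with the third objective.

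**Remark 6.4.** Some condition on $\varrho$ is necessary, because two balls have $\varrho=0$ and admit an exact semidefinite relaxation [7]. Some bound on $k$ is also necessary, because $\mathcal K$ itself is a convex semialgebraic set in a space of dimension $n(n+3)/2$. We have not optimized the constants $13000$ and $13$. The results do not cover approximate relaxations, feasible sets that depend on the objective, or constraint sets of dimension greater than $\varrho/13$ that are not cone reducible.

## References

[1] Averkov, G., *Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization*, SIAM J. Appl. Algebra Geom., **3** (2019), 128-151.

[2] Barvinok, A. I., *Feasibility testing for systems of real quadratic equations*, Discrete Comput. Geom., **10** (1993), 1-13.

[3] Ben-Tal, A., and Zowe, J., *A unified theory of first and second order conditions for extremum problems in topological vector spaces*, Math. Programming Stud., **19** (1982), 39-76.

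[4] Bienstock, D., *A note on polynomial solvability of the CDT problem*, SIAM J. Optim., **26** (2016), 488-498.

[5] Bodirsky, M., Kummer, M., and Thom, A., *Spectrahedral shadows and completely positive maps on real closed fields*, arXiv:2206.06312.

[6] Bonnans, J. F., and Shapiro, A., "Perturbation Analysis of Optimization Problems", Springer, New York, 2000.

[7] Burer, S., *A slightly lifted convex relaxation for nonconvex quadratic programming with ball constraints*, arXiv:2303.01624.

[8] Burer, S., and Anstreicher, K. M., *Second-order-cone constraints for extended trust-region subproblems*, SIAM J. Optim., **23** (2013), 432-451.

[9] Burer, S., and Anstreicher, K. M., *Applications of the Lorentz positive cone in nonconvex quadratic optimization*, arXiv:2609.32017.

[10] Chuong, D. H., *Some second-order sufficient conditions for non-smooth constrained multi-objective optimization*, East-West J. Math., **17** (2015), 85-100.

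[11] Cominetti, R., *Metric regularity, tangent sets, and second order optimality conditions*, Appl. Math. Optim., **21** (1990), 265-287.

[12] van den Dries, L., and Miller, C., *Geometric categories and o-minimal structures*, Duke Math. J., **84** (1996), 497-540.

[13] Gouveia, J., Parrilo, P. A., and Thomas, R. R., *Lifts of convex sets and cone factorizations*, Math. Oper. Res., **38** (2013), 248-264.

[14] Helton, J. W., and Vinnikov, V., *Linear matrix inequality representation of sets*, Comm. Pure Appl. Math., **60** (2007), 654-674.

[15] Pólik, I., and Terlaky, T., *A survey of the S-lemma*, SIAM Rev., **49** (2007), 371-418.

[16] Rockafellar, R. T., "Convex Analysis", Princeton University Press, Princeton, 1970.

[17] Saunderson, J., *Limitations on the expressive power of convex cones without long chains of faces*, SIAM J. Optim., **30** (2020), 1033-1047.

[18] Scheiderer, C., *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom., **2** (2018), 26-44.

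[19] Xia, Y., *A survey of hidden convex optimization*, arXiv:1902.10921.

[20] Yang, B., and Burer, S., *A two-variable approach to the two-trust-region subproblem*, SIAM J. Optim., **26** (2016), 661-680.

[21] Yuan, Y., *On a subproblem of trust region algorithms for constrained optimization*, Math. Program., **47** (1990), 53-63.
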